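# Uniform Strong* Detectability of Linear Time Varying Systems with Bounded Measurable Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work characterizes the linear time varying systems with bounded measurable coefficients that admit a full order unknown input observer with bounded gains, a Lipschitz feedthrough gain, and a uniformly exponentially decaying error. No rank or continuity assumption is imposed on the unknown input matrix. If the output matrix is Lipschitz and the system has no direct feedthrough, three equivalent conditions are obtained: a uniform rank condition together with detectability of an explicit auxiliary pair, the same rank condition together with attractivity of the limit zero dynamics, and an $L^1$ estimate of the state by the output. The observer then follows from one Riccati equation. For measurable output matrices and direct feedthrough, the $L^1$ estimate and the solvability of a matching equation are together necessary and sufficient. An example shows that $L^1$ cannot be replaced by $L^r$ for any $r>1$.

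## 1. Introduction

Unknown input observers reconstruct the state of a system whose disturbances are neither measured nor bounded. For linear time invariant systems, Hautus [2] showed that they exist exactly for strong* detectable systems, in which a vanishing output forces a vanishing state. This property splits into a rank condition and a minimum phase condition. Full order designs are given in [3], and a recent treatment of functional observers in [4].

Tranninger, Seeber, Rueda-Escobedo and Horn [1] introduced uniform strong* detectability for time varying systems and reduced it to detectability of an auxiliary pair. Their theorem needs differentiable coefficients and a uniformly left invertible product $CD$ of the output and unknown input matrices. It thus excludes disturbance channels that switch, fade or change rank. The connection to time varying zero dynamics, studied in [9, 10], is left open in [1].

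Later work concerns other settings. Finite time observers for a class of time varying systems with bounded unknown inputs are designed in [5]. For nonlinear discrete time systems, [6] characterizes the existence of robust estimators, which need not be finite dimensional, by a trajectory estimate in the spirit of output-to-state stability [7]. Such estimates do not always yield a bounded stabilizing output injection, as [8] shows in Banach spaces.

The present work keeps the observer definition of [1] and removes all three assumptions of its main theorem. Theorem 1 treats systems without feedthrough whose output matrix is Lipschitz. It provides an auxiliary pair, a Riccati design and the link to zero dynamics. Its main tool is a Lipschitz matrix that replaces the projector onto $(\operatorname{im}D)^\perp$ when that projector is discontinuous. Theorem 2 covers all bounded measurable coefficients, including feedthrough. The property characterized here is strictly stronger than that of Hautus, even if the latter is strengthened by uniform estimates in the supremum norm.

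Section 2 fixes the setting and Section 3 provides a detectability criterion. Section 4 contains the main results and the design. Two examples follow in Section 5, and Section 6 concludes.

*Notation:* $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|_1$ is the $L^1$ norm on the interval under consideration. $M^\dagger$ is the Moore–Penrose inverse and $\preceq$ is the semidefinite order. "Bounded" and "Lipschitz" are meant uniformly on $\mathbb J=[0,\infty)$. Relations containing a derivative or the matrix $D$ hold almost everywhere. The letter $c$ denotes positive constants that are independent of time and of the trajectory, and may change from line to line.

## 2. Problem Statement

The system under study is
$$\dot x=A(t)x+D(t)w,\qquad y=C(t)x+F(t)w,\qquad t\in\mathbb J, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and a locally integrable unknown input $w\in\mathbb R^q$. Coefficients and inputs are defined at every $t$. The only standing assumption is that $A,C,D,F$ are bounded and measurable.

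A *trajectory* is a locally absolutely continuous solution $x$ for some $w$. A trajectory on a subinterval extends to $\mathbb J$ with $w=0$. The transition matrix of $A$ is $\Phi$. The aim is to decide whether $x$ can be reconstructed from $y$ by an observer as in Definition 3 below. Some results use the hypothesis

* **(H)** $F=0$ and $C$ is Lipschitz.

For comparison, [1] assumes $F=0$ and

* **(A1)** $A$ and $D$ have bounded derivatives;
* **(A2)** $C$ has bounded first and second derivatives;
* **(A3)** $\Gamma=CD$ satisfies $\Gamma^\top\Gamma\succeq\gamma I$ for some $\gamma>0$.

Under these assumptions, [1, Theorem 1] states that uniform strong* detectability is equivalent to detectability of the pair
$$\tilde A=A-D\Gamma^\dagger(CA+\dot C),\qquad \tilde C=\begin{bmatrix}C\\ C\tilde A+\dot C\end{bmatrix}. \tag{2}$$

## 3. Preliminaries – Detectability

**Definition 1 (detectability).** The system $\dot e=Ne$ is *uniformly exponentially stable* (UES) if there are $c,\mu>0$ such that all solutions satisfy $|e(t)|\le ce^{-\mu(t-s)}|e(s)|$ for $t\ge s\ge0$. A pair $(A,C)$ is *detectable* if $\dot e=(A-LC)e$ is UES for some bounded measurable $L$.

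Trajectories with $y\equiv0$ do not determine detectability. For instance, $\dot x=x$, $y=e^{-t}x$ has no nonzero trajectory of this kind, yet it is not detectable. Limits therefore have to be included.

**Definition 2 (limit zero dynamics).** A continuous function $x:\mathbb J\to\mathbb R^n$ is a *limit zero trajectory* of (1) if there are times $t_k\ge0$ and trajectories $x_k$ with outputs $y_k$ such that
$$x_k(t_k+\cdot)\to x,\qquad y_k(t_k+\cdot)\to0\qquad\text{in }L^1_{\rm loc}(\mathbb J).$$
The limit zero trajectories of a pair $(A,C)$ are those obtained for $D=0$, $F=0$.

For a pair, the supremum of a solution on an interval of fixed length is bounded by a constant times its $L^1$ norm. The shifted $x_k$ are then equi-Lipschitz on compact intervals and converge locally uniformly.

In the next lemma, the equivalence of (a) and (c) is known [13]. Item (b) follows the method of limiting systems [11, 12]. A proof is included for completeness.

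**Lemma 1.** *For bounded measurable $A,C$, the following are equivalent.*

* *(a) The pair $(A,C)$ is detectable.*
* *(b) Every limit zero trajectory of the pair satisfies $\liminf_{t\to\infty}|x(t)|=0$.*
* *(c) The solution of the following Riccati equation is bounded:*
$$\dot P=AP+PA^\top-PC^\top CP+I,\qquad P(0)=I. \tag{3}$$

*Moreover, $X=P^{-1}$ is bounded and Lipschitz, and*
$$\dot X+XA+A^\top X=C^\top C-X^2. \tag{4}$$

*Proof.* It is classical that $P$ exists on $\mathbb J$ and is positive definite. Differentiation gives (4). Let $a>0$ bound $|A|$. Then
$$\tfrac{d}{dt}\operatorname{tr}X\le2a\operatorname{tr}X+c-(\operatorname{tr}X)^2/n,$$
so $X$ and $\dot X$ are bounded.

If (c) holds, the gain $L=PC^\top$ gives $\frac d{dt}e^\top Xe\le-|Xe|^2$, which proves (a). If (a) holds, variation of constants in $\dot x=(A-LC)x+Ly$ shows that limit zero trajectories decay exponentially, which proves (b).

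Assume (b). The set $\mathcal Z$ of limit zero trajectories is closed under scaling, forward shifts and, by a diagonal argument, locally uniform limits. Its elements satisfy $|\dot x|\le a|x|$. Hence those with $|x(0)|=1$ form a compact set. Each of them satisfies $|x(t)|<1/2$ at some time, which by compactness can be taken in a fixed interval $[(\ln2)/a,\tau_0]$. Iteration gives uniform exponential decay. In particular, $|x(\tau)|\le|x(0)|/4$ on $\mathcal Z$ for some $\tau>0$.

Consequently there is $b\ge\tau$ such that all solutions of $\dot x=Ax$ satisfy
$$|x(s+\tau)|\le\tfrac12|x(s)|+b\int_s^{s+b}|Cx|\qquad(s\ge0). \tag{5}$$
Otherwise, normalized violations for $b\to\infty$ would have a subsequence converging to some $x\in\mathcal Z$ with $|x(0)|=1$ and $|x(\tau)|\ge1/2$.

Now fix $t$, and let $x$ solve $\dot x=Ax+v$ with $v=Xx$ and arbitrary $x(t)$. By (4),
$$J^2:=x(t)^\top X(t)x(t)=|x(0)|^2+\int_0^t\big(|Cx|^2+|v|^2\big).$$
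On $[s,s+b]\subset[0,t]$, the function $x$ differs by at most $cJ$ from the unforced solution with the same value at $s$. Thus (5) gives $|x(s+\tau)|\le\frac12|x(s)|+cJ$. Iterating from $s=0$ yields $|x(s)|\le cJ$ at some $s\in(t-b,t]$, and hence $|x(t)|\le cJ$. Therefore $X(t)\succeq c^{-2}I$, which is (c). ∎

## 4. Main Results – Uniform Strong* Detectability

**Definition 3 ([1, Definition 3]).** A *strong observer* for (1) is a system
$$\dot z=N(t)z+R(t)y,\qquad \hat x=z+S(t)y,\qquad z\in\mathbb R^n, \tag{6}$$
with bounded measurable $N,R$ and bounded Lipschitz $S$, whose error $e=x-\hat x$ satisfies $|e(t)|\le ce^{-\mu(t-s)}|e(s)|$ for all $t\ge s\ge0$, all inputs and all initial values. The number $\mu>0$ is called its *rate*. System (1) is *uniformly strong\* detectable* if a strong observer exists.

The following lemma adapts [1, Lemma 3] to measurable data.

**Lemma 2.** *System (6) is a strong observer if and only if $T=I-SC$ is Lipschitz and*

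* *(r1) $\dot e=Ne$ is UES,*
* *(r2) $\dot T+TA=NT+RC$,*
* *(r3) $SF=0$ and $TD=RF$.*

*Proof.* Relations (r2) and (r3) give $e=Tx-z$ and $\dot e=Ne$. It remains to show that they are necessary.

A strong observer started with $e(0)=0$ has $e\equiv0$. Take $x\equiv0$ and an input that is nonzero at a single instant. Continuity of $z=-SFw$ forces $SF=0$. Thus $Tx=z$ along every trajectory, provided that $z(0)=T(0)x(0)$. For $w=0$, this shows that $T\Phi(\cdot,0)$ is locally absolutely continuous. Differentiation gives (r2), so $\dot T$ is bounded. Constant inputs then give $TD=RF$. ∎

Both main theorems obtain their observer from the next lemma. It completes a singular equation for $\dot x$ by output information, as is customary for descriptor observers [15].

**Lemma 3.** *Let $S_0$ be bounded and Lipschitz, with $S_0F=0$ and $C_0=S_0C$ Lipschitz. Suppose that a bounded Lipschitz symmetric $Q$, a bounded measurable $K$ and a number $\alpha>0$ satisfy*
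$$\begin{gathered}QD=KF,\qquad M:=Q+C_0^\top C_0\succeq\alpha I,\\ \dot Q+QA+A^\top Q-KC-C^\top K^\top\preceq-\alpha I.\end{gathered} \tag{7}$$
*With $S_1=M^{-1}C_0^\top$, a strong observer is then given by*
$$\begin{gathered}S=S_1S_0,\qquad N=M^{-1}(QA-KC-C_0^\top\dot C_0),\\ R=M^{-1}K+(NS_1-\dot S_1)S_0.\end{gathered} \tag{8}$$

*Proof.* All these matrices are bounded. Both $S$ and $T=I-S_1C_0=M^{-1}Q$ are Lipschitz. Relation (r3) follows from $S_0F=0$ and $QD=KF$. Next,
$$\dot T+TA=-\dot S_1C_0-S_1\dot C_0+M^{-1}QA=N+M^{-1}KC-\dot S_1C_0,$$
and inserting $N=NT+NS_1C_0$ gives (r2). Finally,
$$\dot M+MN+N^\top M=\dot Q+QA+A^\top Q-KC-C^\top K^\top\preceq-\alpha I,$$
which proves (r1). ∎

For $F=0$, Lemma 2 shows that an observer can exploit only those vectors orthogonal to $\operatorname{im}D$ that vary at a bounded speed. Let $\mathcal L$ be the set of Lipschitz functions $\ell:\mathbb J\to\mathbb R^n$ with $D^\top\ell=0$, $|\ell|\le1$ and $|\dot\ell|\le1$. Define the seminorms
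$$h_t(\xi)=\sup_{\ell\in\mathcal L}\ \ell(t)^\top\xi. \tag{9}$$

**Definition 4 (maximal annihilator).** A bounded Lipschitz matrix $\Theta(t)\in\mathbb R^{m\times n}$ is a *maximal annihilator* of $D$ if $\Theta D=0$ and for each $\varepsilon>0$ there is $c_\varepsilon$ with
$$h_t(\xi)\le\varepsilon|\xi|+c_\varepsilon|\Theta(t)\xi|\qquad\text{for all }t\in\mathbb J,\ \xi\in\mathbb R^n. \tag{10}$$

Such a matrix always exists. The following formula is a second order analogue of the Steiner point of a convex body [16].

**Lemma 4.** *Let $g$ be the standard Gaussian density on $\mathbb R^n$. For every bounded measurable $D$, a maximal annihilator is*
$$\Theta(t)=\int_{\mathbb R^n}(\eta\eta^\top-I)\,h_t(\eta)\,g(\eta)\,d\eta. \tag{11}$$

*Proof.* Since $h_t(\eta)\le|\eta|$ and $|h_t(\eta)-h_s(\eta)|\le|t-s||\eta|$, the matrix $\Theta$ is bounded and Lipschitz. For a seminorm $h\le|\cdot|$, let $\Theta_h$ be the integral (11) with $h$ in place of $h_t$. It is the Hessian of the convolution $h*g$ at the origin.

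If $h(\xi)=0$, then $h$ and $h*g$ are invariant under translation along $\xi$, so $\Theta_h\xi=0$. The set $\mathcal L$ has a countable subset that is dense for locally uniform convergence. Outside one null set, therefore, $h_t$ vanishes on $\operatorname{im}D(t)$. This gives $\Theta D=0$.

Let $|\xi|=1$ and $h(\xi)>0$. For $\eta\perp\xi$, the function $f(\sigma)=h(\eta+\sigma\xi)$ is convex with asymptotic slopes $\pm h(\xi)$. With the scalar Gaussian density $g_1$, integration by parts gives
$$\int(\sigma^2-1)f(\sigma)g_1(\sigma)\,d\sigma=\int g_1\,df'>0.$$
Integration over $\eta$ yields $\xi^\top\Theta_h\xi>0$.

By the Arzelà–Ascoli theorem, the pairs $(h,\xi)$ with $h\le|\cdot|$, $|\xi|=1$ and $h(\xi)\ge\varepsilon$ form a compact set. The continuous positive function $|\Theta_h\xi|$ has a positive lower bound on it. This implies (10). ∎

**Remark 1.** Two cases have simpler maximal annihilators. If $D$ is constant, or Lipschitz with $D^\top D\succeq\delta I$ for some $\delta>0$, one may take $\Theta=I-DD^\dagger$, because $\ell=\Theta\ell$ on $\mathcal L$.

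Suppose instead that $D$ switches measurably among finitely many matrices $D_i$, with no dwell time. Let $\mathcal E_i$ be the essential support of the indicator of $\{D=D_i\}$. For each index set $\mathcal I$, let $\Pi_{\mathcal I}$ project orthogonally onto $\bigcap_{i\in\mathcal I}\ker D_i^\top$. Then $\Theta$ may be formed by stacking the blocks
$$\min\Big\{1,\ \operatorname{dist}\Big(t,\bigcup_{j\notin\mathcal I}\mathcal E_j\Big)\Big\}\,\Pi_{\mathcal I}.$$
Each block annihilates $D$. For $\varepsilon\le1$ and $\mathcal I=\{i:\operatorname{dist}(t,\mathcal E_i)<\varepsilon\}$, the scalar factor is at least $\varepsilon$. Moreover $|\ell(t)-\Pi_{\mathcal I}\ell(t)|\le c\varepsilon$ on $\mathcal L$, since $D_i^\top\ell=0$ on $\mathcal E_i$. This gives (10).

Fix any maximal annihilator. Assumption (A3) will be replaced by the condition
$$G:=\Theta^\top\Theta+C^\top C\succeq\gamma I\quad\text{on }\mathbb J\text{ for some }\gamma>0. \tag{12}$$
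For constant matrices this is $\operatorname{rank}CD=\operatorname{rank}D$. When (12) holds, define
$$\bar A=(\dot\Theta+\Theta A)G^{-1}\Theta^\top,\qquad \bar C=I_m-\Theta G^{-1}\Theta^\top. \tag{13}$$

**Theorem 1.** *Let $A,D$ be bounded and measurable, let $C$ be bounded, and assume (H). Then the following are equivalent.*

* *(i) System (1) is uniformly strong\* detectable.*
* *(ii) Condition (12) holds and the pair $(\bar A,\bar C)$ is detectable.*
* *(iii) There is $c_0$ such that every trajectory satisfies*
$$\int_s^t|x|\le c_0\Big(|x(s)|+\int_s^t|y|\Big)\qquad\text{for all }t\ge s\ge0. \tag{14}$$
* *(iv) Condition (12) holds and every limit zero trajectory of (1) tends to zero.*

**Theorem 2.** *Let $A,C,D,F$ be bounded and measurable. System (1) is uniformly strong\* detectable if and only if (14) holds and there are a bounded Lipschitz $S_0$ and a bounded measurable $R_0$ such that*
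$$T_0:=I-S_0C\ \text{ is Lipschitz},\qquad S_0F=0,\qquad T_0D=R_0F. \tag{15}$$

Let (iv′) denote item (iv) with convergence weakened to $\liminf_{t\to\infty}|x(t)|=0$. Sections 4.1–4.4 prove
$$\text{(i)}\Rightarrow\text{(iii)}\Rightarrow\text{(iv′)}\Rightarrow\text{(ii)}\Rightarrow\text{(i)}.$$
Estimate (17) below shows that these items imply (iv), which in turn implies (iv′). Theorem 2 is proven in Section 4.5.

### 4.1. Item (i) implies item (iii)

This step does not use (H). Start the observer with $z(s)=T(s)x(s)$. Then $x=z+Sy$ for $t\ge s$, and (r1) gives
$$|x(t)|\le c\Big(e^{-\mu(t-s)}|x(s)|+|y(t)|+\int_s^te^{-\mu(t-\sigma)}|y(\sigma)|\,d\sigma\Big). \tag{16}$$
Integration yields (14).

In Definition 2, a subsequence converges almost everywhere. By (16) and continuity, every limit zero trajectory therefore satisfies
$$|x(t)|\le ce^{-\mu(t-s)}|x(s)|\qquad(t\ge s\ge0). \tag{17}$$

### 4.2. Item (iii) implies item (iv′)

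The link between $L^1$ estimates and Lipschitz annihilators is a duality formula. Consider an interval $[s,b]$ of length at most $\tau$, and let $\mathcal X$ be the space of trajectories on it with $x(s)=0$. By the Hahn–Banach theorem, every $u\in L^1$ satisfies
$$\inf_{x\in\mathcal X}\|u-x\|_1=\max_f\int_s^bf^\top u, \tag{18}$$
where $f$ ranges over the measurable functions with $|f|\le1$ that annihilate $\mathcal X$. For such $f$, put $\ell(t)=\int_t^b\Phi(\sigma,t)^\top f(\sigma)\,d\sigma$. Fubini's theorem gives
$$\int_s^bf(t)^\top\int_s^t\Phi(t,\sigma)v(\sigma)\,d\sigma\,dt=\int_s^b\ell^\top v\qquad(v\in L^1). \tag{19}$$
The choice $v=Dw$ shows that $D^\top\ell=0$. Also, $\ell(b)=0$ and $|\ell|,|\dot\ell|\le a_\tau$, where $a_\tau$ depends only on $\tau$ and $\sup|A|$.

For $0<\delta\le1$, let $\chi$ vanish before $s$, rise linearly to one at $s+\delta$, and equal one afterwards. Extending $\chi\ell$ by zero outside $[s,b]$ gives
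$$\frac{\delta}{2a_\tau}\,\chi\ell\in\mathcal L. \tag{20}$$
If $s=0$, this also holds with $\chi\equiv1$.

To prove (12), fix $t\ge0$, a unit vector $\xi$ and $0<d\le1$. Take $s=\max\{0,t-1\}$ and $b=t+d$. Let $u$ vanish before $t$ and equal $\Phi(\cdot,t)\xi$ on $[t,b]$. By (20) with $\delta=1$,
$$\int_s^b f^\top u=\ell(t)^\top\xi\le2a_2h_t(\xi).$$
On $\mathcal X$, estimate (14) reads $\|x\|_1\le c_0\|Cx\|_1$. Together with (18), this gives $\|u\|_1\le c_0\|Cu\|_1+c\,h_t(\xi)$. Since $A$ is bounded and $C$ is Lipschitz,
$$d-c_1d^2\le c_0d\,|C(t)\xi|+c_1h_t(\xi),$$
where $c_1$ is independent of $t,\xi,d$. Fix $d$ with $c_1d\le1/2$ and apply (10) with $\varepsilon=d/(4c_1)$. Then
$$\tfrac14\le c_0|C(t)\xi|+\frac{c_1c_\varepsilon}{d}|\Theta(t)\xi|,$$
which proves (12).

Now let $x$ be a limit zero trajectory. Choose $s$ such that $x_k(t_k+s)\to x(s)$ along a subsequence. Passing to the limit in (14) gives $\int_s^\infty|x|\le c_0|x(s)|$. Hence $\liminf_{t\to\infty}|x(t)|=0$.

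### 4.3. Item (iv′) implies item (ii)

Put $W=G^{-1}\Theta^\top$ and $B=\dot\Theta+\Theta A$, so that $\bar A=BW$ and $\bar C=I-\Theta W$. The matrices $W$ and $\bar C$ are bounded and Lipschitz.

Let $\zeta$ be a limit zero trajectory of $(\bar A,\bar C)$, generated by solutions $\zeta_k$ and times $t_k$. By Lemma 1, it suffices to find a limit zero trajectory $\xi$ of (1) with $|\zeta|\le c|\xi|$. Define
$$\xi_k=W\zeta_k,\qquad r_k=\bar C\zeta_k=\zeta_k-\Theta\xi_k,\qquad v_k=\dot\xi_k-A\xi_k.$$
From $G\xi_k=\Theta^\top\zeta_k$ and $\dot\zeta_k=B\xi_k$, one obtains
$$|C\xi_k|^2+|r_k|^2=\zeta_k^\top r_k,\qquad \Theta v_k=-\dot r_k. \tag{21}$$

Fix $\tau\ge1$. On $I_k=[t_k,t_k+\tau]$, the functions $\zeta_k,\xi_k,r_k$ are bounded and Lipschitz uniformly in $k$. Since $\|r_k\|_1\to0$, also $\sup_{I_k}|r_k|\to0$. Then $\sup_{I_k}|C\xi_k|\to0$ by (21). As $\tau$ is arbitrary, a subsequence of $\xi_k(t_k+\cdot)$ converges locally uniformly to a continuous $\xi$ with $|\zeta|\le c|\xi|$.

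The $\xi_k$ need not be trajectories, so it remains to approximate them by trajectories. This is where maximality of $\Theta$ is used. For $\beta>0$, let $H=(\Theta^\top\Theta+\beta^2I)^{-1}$. Each $\ell_0\in\mathcal L$ splits as
$$\ell_0=\Theta^\top(\Theta H\ell_0)+\beta^2H\ell_0.$$
One has $|\beta^2H|\le1$ and $|\beta^2\Theta H|\le\beta$. Applying (10) to $\beta^2H\eta$ for unit vectors $\eta$ gives $|\beta^2H\ell_0|\le\varepsilon+c_\varepsilon\beta$. This bound can be made arbitrarily small, uniformly on $\mathcal L$. By (20), every function $\ell$ from Section 4.2 that belongs to $I_k$ thus satisfies
$$\chi\ell=\Theta^\top\lambda+\rho,\qquad|\rho|\le\delta,\qquad|\lambda|,|\dot\lambda|\le c_{\delta,\tau},$$
with a Lipschitz $\lambda$ and a constant independent of $k$ and $\ell$.

Write $\ell=(1-\chi)\ell+\rho+\Theta^\top\lambda$, use (21), and integrate $\lambda^\top\dot r_k$ by parts. This gives
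$$\Big|\int_{I_k}\ell^\top v_k\Big|\le\delta(a_\tau+\tau)\operatorname*{ess\,sup}_{I_k}|v_k|+(2+\tau)c_{\delta,\tau}\sup_{I_k}|r_k|.$$
Letting first $k\to\infty$ and then $\delta\to0$ shows that the left side tends to zero, uniformly in $\ell$.

Apply (18) and (19) to $u=\xi_k-\Phi(\cdot,t_k)\xi_k(t_k)$. It follows that the $L^1(I_k)$ distance from $\xi_k$ to the trajectories of (1) tends to zero. The outputs of the approximating trajectories tend to zero in $L^1(I_k)$, because $C\xi_k$ does. A diagonal choice over $\tau=1,2,\dots$ shows that $\xi$ is a limit zero trajectory of (1).

### 4.4. Item (ii) implies item (i)

Let $X$ be the matrix from Lemma 1 for the pair $(\bar A,\bar C)$. It is bounded, Lipschitz and uniformly positive definite. Put $Q=\Theta^\top X\Theta$ and $V=G^{-1}C^\top$, and let $W,B$ be as above. Since $W\Theta+VC=I$, along every trajectory the function $\zeta=\Theta x$ satisfies
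$$x=W\zeta+Vy,\qquad\dot\zeta=\bar A\zeta+BVy,\qquad\bar C\zeta=\Theta Vy. \tag{22}$$
By (4),
$$\frac d{dt}\zeta^\top X\zeta=|\bar C\zeta|^2-|X\zeta|^2+2\zeta^\top XBVy\le-\tfrac12|X\zeta|^2+\kappa_0|y|^2,$$
where $\kappa_0=\operatorname{ess\,sup}(|\Theta V|^2+2|BV|^2)$. Hence
$$\dot Q+QA+A^\top Q\preceq-\tfrac12\Theta^\top X^2\Theta+\kappa_0C^\top C.$$
Take $S_0=I_p$ and $K=\kappa C^\top$ with $\kappa>\kappa_0/2$. Then $QD=0$, and (12) gives both inequalities in (7). Lemma 3 supplies a strong observer, which completes the proof of Theorem 1. ∎

### 4.5. Proof of Theorem 2

Necessity follows from Lemma 2 and Section 4.1. For sufficiency, put
$$C_0=S_0C,\qquad A_0=\dot T_0+T_0A-R_0C,\qquad B_0=A_0S_0+R_0.$$
By (15), the function $\zeta=T_0x$ satisfies
$$x=\zeta+S_0y,\qquad\dot\zeta=A_0x+R_0y=A_0\zeta+B_0y. \tag{23}$$

*Step 1: contraction.* This step uses the averaging argument of Datko [14]. Write $Y=\int_s^t|y|$. Then
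$$\int_s^t|x|\le c(|\zeta(s)|+Y).$$
For $t\le s+1$, this follows from (23) and Gronwall's lemma. For larger $t$, apply in addition (14) from a time $s'\in[s,s+1]$ with $|x(s')|\le\int_s^{s+1}|x|$.

Integrating $\dot\zeta=A_0x+R_0y$ now gives $|\zeta(t)|\le c(|\zeta(\sigma)|+Y)$ for every $\sigma\in[s,t]$. Averaging over $\sigma$ yields
$$|\zeta(t)|\le\frac{c}{t-s}\big(|\zeta(s)|+Y\big)+cY.$$
For a sufficiently large $\tau$ and $t_j=j\tau$, therefore,
$$|\zeta(t_{j+1})|\le\frac1{2\sqrt n}|\zeta(t_j)|+c\int_{t_j}^{t_{j+1}}|y|.$$

*Step 2: linear representation.* By the last estimate, each component of $\zeta(t_{j+1})$ is a well defined linear functional of $(\zeta(t_j),y)$ on a subspace of $\mathbb R^n\times L^1$. Extending these functionals by the Hahn–Banach theorem gives, for all trajectories,
$$\zeta(t_{j+1})=E_j\zeta(t_j)+\int_{t_j}^{t_{j+1}}Uy,\qquad|E_j|\le\tfrac12, \tag{24}$$
with $U$ measurable and bounded on $\mathbb J$.

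On $[t_j,t_{j+1}]$, let $\Lambda$ solve $\dot\Lambda+\Lambda A=UC$ with $\Lambda(t_{j+1})=T_0(t_{j+1})$. Then
$$\tfrac d{dt}(\Lambda x)=Uy+(\Lambda D-UF)w.$$
Integrate and compare with (24). Since $x(t_j)$ and $w$ are arbitrary,
$$\Lambda(t_j)=E_jT_0(t_j),\qquad\Lambda D=UF.$$

*Step 3: construction of $Q$.* Let $\Psi$ be the transition matrix of $A_0$. On the same interval, define
$$Z=\Psi(t_j,t)T_0,\quad U'=\Psi(t_j,t)B_0,\quad\Omega=I-E_j^\top E_j,\quad\varphi=\frac{t_{j+1}-t}{\tau}.$$
Direct calculation gives $\dot Z+ZA=U'C$ and $ZD=U'F$. Set
$$Q=\Lambda^\top\Lambda+\varphi Z^\top\Omega Z,\qquad K=\Lambda^\top U+\varphi Z^\top\Omega U'.$$
At both ends of each interval, $Q=T_0^\top T_0$. The pieces thus form a bounded Lipschitz matrix on $\mathbb J$. Moreover, $K$ is bounded, $QD=KF$, and
$$\dot Q+QA+A^\top Q-KC-C^\top K^\top=-\tfrac1\tau Z^\top\Omega Z.$$
Since $\Omega\succeq\frac34I$ and $A_0$ is bounded, $Z^\top\Omega Z\succeq\beta T_0^\top T_0$ for some $\beta>0$. Since $T_0+C_0=I$,
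$$T_0^\top T_0+C_0^\top C_0\succeq\tfrac12I.$$
Replacing $K$ by $K+C_0^\top S_0$ preserves $QD=KF$ and gives the differential inequality in (7).

Finally, $M=Q+C_0^\top C_0$ is Lipschitz and $M(t_j)\succeq\frac12I$. So $M\succeq\frac14I$ within a fixed distance $d>0$ of the points $t_j$. Elsewhere $\varphi\ge d/\tau$, and hence $Q\succeq(\beta d/\tau)T_0^\top T_0$. Thus $M$ is uniformly positive definite, and Lemma 3 applies. ∎

### 4.6. Observer design

Under (H), the test and the design use the same computation. One chooses $\Theta$ from (11) or Remark 1, checks (12), and solves (3) for the pair (13). A strong observer exists exactly when (12) holds and $P$ stays bounded. With $Q=\Theta^\top P^{-1}\Theta$ and $\kappa>\kappa_0/2$, formula (8) becomes
$$\begin{gathered}S=(Q+C^\top C)^{-1}C^\top,\qquad N=A-S(CA+\dot C+\kappa C),\\ R=NS+\kappa S-\dot S.\end{gathered}$$
Neither $\dot A$, $\dot D$ nor $\ddot C$ is needed.

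### 4.7. Discussion and Extensions

Theorem 1 also sharpens [1] within its own setting.

**Corollary 1.** *Assume (H), and let $D$ be Lipschitz with $D^\top D\succeq\delta I$ for some $\delta>0$. Then (1) is uniformly strong\* detectable if and only if (A3) holds and $(\tilde A,C)$ is detectable. If (A3) holds and $p=q$, this is equivalent to uniform exponential decay of the trajectories with $y\equiv0$.*

*Proof.* A strong observer satisfies $D=S\Gamma$, which implies (A3). Solutions of $\dot x=\tilde Ax$ are trajectories of (1). Item (iv) and Lemma 1 therefore show that $(\tilde A,C)$ is detectable. Conversely, if $N=\tilde A-LC$ is UES, then $S=D\Gamma^\dagger$ and $R=NS+L-\dot S$ satisfy Lemma 2.

Let $p=q$. Necessity of the decay follows from (16). For sufficiency, note that $C\tilde A+\dot C=0$, so $Cx$ is constant along $\dot x=\tilde Ax$. Given a sequence $x_k$ as in Definition 2 for $(\tilde A,C)$, subtract the solution with value $D\Gamma^{-1}Cx_k$ at $t_k$. This produces trajectories with zero output and the same limit. The limit therefore decays, and Lemma 1 applies. ∎

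In particular, the second block of $\tilde C$ in (2) is always redundant under (A1)–(A3). In [1], this is shown for $p=q$ and for time invariant systems.

The limit zero dynamics also restrict the convergence rate, as invariant zeros do for constant coefficients.

**Corollary 2.** *Assume (H), and let (1) be uniformly strong\* detectable. The supremum of the rates of all strong observers equals*
$$\mu^*=\sup\{\mu\ge0:\ e^{\mu t}x(t)\to0\text{ for every limit zero trajectory }x\}.$$
*It is infinite if and only if $x\equiv0$ is the only limit zero trajectory.*

*Proof.* By (17), no rate exceeds $\mu^*$. Let $0<\mu<\mu^*$. Replacing $A$ by $A+\mu I$ leaves (12) unchanged and multiplies the limit zero trajectories by $e^{\mu t}$. By Theorem 1, the shifted system has a strong observer $(N,R,S)$. By Lemma 2, $(N-\mu I,R,S)$ is a strong observer for (1) with rate $\mu$.

For the last claim, solve the differential equation in (22) backwards and pass to the limit as in Section 4.1. Limit zero trajectories then satisfy $|x(s)|\le ce^{\bar a(t-s)}|x(t)|$ for $t\ge s$, where $\bar a=\operatorname{ess\,sup}|\bar A|$. A nonzero one thus forces $\mu^*\le\bar a$. ∎

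## 5. Examples

### 5.1. An intermittent disturbance

Let $a\ge0$, let $d$ be bounded and measurable, and consider
$$\dot x_1=x_2+d(t)w,\qquad\dot x_2=ax_2,\qquad y=x_1.$$
Put $\phi(t)=\min\{1,\operatorname{dist}(t,\operatorname{ess\,supp}d)\}$. Every $\ell\in\mathcal L$ satisfies $|\ell_1|\le\phi$, so $\Theta=\operatorname{diag}(\phi,1)$ is a maximal annihilator. Condition (12) holds, and
$$\bar A=\begin{bmatrix}\dfrac{\phi\dot\phi}{1+\phi^2}&\phi\\0&a\end{bmatrix},\qquad\bar C=\begin{bmatrix}\dfrac1{1+\phi^2}&0\\0&0\end{bmatrix}.$$
Limit zero trajectories of this pair are multiples of $(0,e^{at})$. Nonzero ones exist exactly when some sequence of shifts of $\phi$ tends to zero locally uniformly.

Hence a strong observer exists if and only if there are $\tau,\delta>0$ such that every interval of length $\tau$ contains an interval of length $\delta$ on which $d=0$ almost everywhere. Every system of this family that has a strong observer therefore violates (A3).

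### 5.2. Sharpness of the exponent

Let $0\le\psi\le1$ be smooth, supported in $[-1,1]$, with $\psi(0)=1$. Define
$$\omega(0)=0,\qquad\dot\omega(t)=\sum_{j\ge1}j\,\psi\big(2^j(t-\sqrt j)\big).$$
Then $\dot\omega\in L^{r'}(\mathbb J)$ for all $1\le r'<\infty$, because $\sum_j j2^{-j/r'}<\infty$. In particular, $\omega$ is bounded. Also, $\dot\omega(t)\le(t+1)^4$. Consider
$$\dot x_1=e^{-t}w,\qquad\dot x_2=x_3+e^{-t}\omega(t)w,\qquad\dot x_3=0,\qquad y=(x_1,x_2)^\top.$$

This system satisfies (A1), (A2) and $\Gamma^\top\Gamma=D^\top D>0$. The constant matrix $S_0=C^\top$ solves (15). The pair (2) is bounded and satisfies $\tilde C^\top\tilde C\succeq(1+\sup\omega^2)^{-1}I$, so it is detectable.

Along every trajectory,
$$\tfrac d{dt}(x_2-\omega x_1)=x_3-\dot\omega x_1.$$
Multiply by a translate of a fixed smooth function with integral one and support inside a unit interval $I$, and integrate by parts. For every $1<r\le\infty$, Hölder's inequality gives $|x_3|\le c_r\|y\|_{L^r(I)}$, with $c_r$ independent of $I$. Thus $y\to0$ implies $x\to0$. Splitting $[s,t]$ into unit intervals and a remainder, on which $|x_3|\le|x(s)|$, also gives
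$$\|x\|_{L^r(s,t)}\le c_r'\big(|x(s)|+\|y\|_{L^r(s,t)}\big)\qquad(1<r\le\infty).$$

Nevertheless, no strong observer exists. Suppose one did, and let $T_1,T_2,T_3$ be the columns of $T$. Then $T_3=e_3$, the third unit vector, and $T_1=-\omega T_2$ by (r3). The continuous function $\dot\omega T_2$ equals $-\dot T_1-\omega\dot T_2$ almost everywhere, so it is bounded. Hence $|T_2(\sqrt j)|\le c/j$. Since $T_2$ is Lipschitz and $\sqrt{j+1}-\sqrt j\to0$, it follows that $T_2(t)\to0$.

Multiplying (r2) by $e_3$ gives $Ne_3=T_2$. The constant function $e_3$ therefore solves $\dot e=Ne-T_2$, whose forcing term vanishes asymptotically. This contradicts (r1).

So the $L^1$ norm in (14) cannot be replaced by any $L^r$ norm with $r>1$. Moreover, the theorem of [1] becomes false if (A3) is merely weakened to $\Gamma^\top\Gamma\succeq\gamma D^\top D$.

## 6. Discussion and Outlook

Uniform strong* detectability has been characterized for all systems with bounded measurable coefficients. Under (H), it splits into a rank condition and a condition on the limit zero dynamics, as in the theorem of Hautus, and the second condition is tested by a Riccati equation.

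Two limitations remain. Outside the cases of Remark 1, evaluating (11) requires the convex problems (9), which involve future values of $D$. The observer is thus causal in $y$, but its design presumes that $D$ is known in advance. Without (H), the gains are obtained from the Hahn–Banach theorem, and a Riccati test for that case is left open.
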